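# Forcing convergence of proximal point iterations in a Banach space: an exact dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, projections onto halfspaces force the inexact proximal point method to converge strongly. We determine when convergence can be forced, by any black-box method, in an arbitrary real Banach space $X$. Suppose a solution is known to lie in a set $A$ that is analytic (for instance, separable and Borel) or closed and convex. If $A$ is covered by countably many weakly compact sets, a projection-proximal algorithm with fixed relative error converges strongly for every maximal monotone operator whose proximal subproblems can be solved to that tolerance. Otherwise no black-box method, deterministic or randomized, converges even weakly on all convex functions with a Lipschitz derivative and a minimizer in $A$. This holds even with exact derivatives, exact proximal points and unlimited memory. In particular, convergence can be forced on all solvable smooth convex problems in $X$ if and only if $X$ is reflexive.

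**Key words.** proximal point algorithm – Banach spaces – strong convergence – weak compactness – black-box methods

## 1. Introduction

Let $X$ be a real Banach space and $T:X\rightrightarrows X^*$ a maximal monotone operator. We study the inclusion

$$0\in T(x),\tag{1}$$

and write $S$ for its solution set. The main example is convex minimization, where $T=\partial f$. From an iterate $x^k$, the proximal point method moves to a solution $y$ of

$$0\in T(y)+\mu_kJ(y-x^k),\tag{2}$$

where $\mu_k>0$ and $J$ is the normalized duality mapping.

In a Hilbert space the iterates converge weakly when $S\neq\emptyset$ and $\{\mu_k\}$ is bounded [24], but not always strongly [10]; see [4, 12] for related counterexamples. Solodov and Svaiter [27] obtained strong convergence, with a fixed relative error in (2), by projecting the starting point onto halfspaces containing $S$. This device goes back to Haugazeau [11], became a general principle in [2], and is still being refined [1]. It was extended to uniformly convex and uniformly smooth spaces in [15], and to reflexive spaces in [3, 23].

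For dual spaces there are results in the weak* topology [13]. But for general problems in $\ell^1$, $L^1$ or $C[0,1]$, it has not been clear whether a better algorithm is needed or none exists. Nor has it been clear what knowledge of the solution can replace reflexivity.

We answer both questions. Suppose a solution is known to lie in a set $A\subseteq X$, and call $A$ *small* if it is covered by countably many weakly compact sets. For analytic sets, and for closed convex sets, we prove the following alternative (Theorem 3).

- If $A$ is small, a variant of the Solodov–Svaiter method converges strongly whenever its subproblems can be solved to a fixed relative tolerance. This is always possible in convex minimization.
- If $A$ is not small, every black-box method fails to converge, even weakly, on some smooth convex function with a minimizer in $A$. If $X$ is separable, this minimizer can be made unique.

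So whenever any method is guaranteed to converge weakly under such prior knowledge, projections onto halfspaces already give strong convergence. A set is small exactly when it lies in the range of a bounded operator from a reflexive space. Prior knowledge therefore suffices only if it implies a source condition of this kind.

The failure can be total. In a nonreflexive space, if a minimizer is known to lie in the unit ball, no deterministic method has a smaller worst-case asymptotic error than the method that always returns the origin (Corollary 2).

The first half of the alternative combines known tools: factorization through reflexive spaces [6], renorming [29], and shrinking projections [19, 28]. The contribution of this paper is the second half, which to our knowledge is new.

The closest earlier result concerns linear ill-posed equations. The inverse of an injective bounded operator on a separable Banach space is regularizable exactly when the range of the adjoint is norming [30]. By [7], this holds for all such operators exactly in quasi-reflexive spaces. For convex problems the threshold is thus different.

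Our proof borrows several ideas. The tree construction follows the Hurewicz-type theorem of Kechris [17] and Saint Raymond [25]. Escaping sequences are detected by iterated limits, as in [9, 14], and Kaufman [16] encoded analytic sets in nonreflexive spaces to study norm-attaining functionals. The black-box viewpoint is that of [20]. Classifying problems by the number of limits they require is the theme of [5, 21].

Section 2 defines inexact proximal steps and black-box methods. Section 3 states the algorithm, Section 4 proves the dichotomy, and Section 5 discusses its scope.

We write $\langle u,x\rangle$ or $u(x)$ for the value of $u\in X^*$ at $x$, and regard $X$ as a subspace of $X^{**}$. A nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$; every nonempty separable Borel subset of $X$ is analytic. We put $\Omega=\{0,1\}^{\mathbb N}$ and write $\omega\sim_n\omega'$ when the first $n$ entries agree. The additive Borel classes are denoted by $\Sigma^0_\alpha$. We use the following known facts.

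**Lemma 1.**

1. [6] *Every weakly compact subset of $X$ lies in $R(Y)$ for some reflexive space $Y$ and some bounded linear $R:Y\to X$.*
2. [29] *Every reflexive space has an equivalent locally uniformly convex norm.*
3. [18, Theorem 13.7] *Every Borel subset of $\Omega$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*
4. [18, Theorem 22.3] *For every countable ordinal $\alpha\geq1$ there is a Borel set $\mathcal U\subseteq\Omega\times\Omega$ such that every $\Sigma^0_\alpha$ subset of $\Omega$ equals $\{\omega\mid(\tau,\omega)\in\mathcal U\}$ for some $\tau$.*

## 2. Inexact proximal point iterations and black-box methods

**Definition 1.** Let $x\in X$, $\mu>0$ and $\sigma\in[0,1)$. A pair $(y,v)$ with $v\in T(y)$ is an *inexact solution with tolerance $\sigma$* of $0\in T(\cdot)+\mu J(\cdot-x)$ if

$$\|v+\mu j\|\le\sigma\mu\|y-x\|\quad\text{for some }j\in J(y-x).\tag{3}$$

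This is the Banach space form of one of the two relative error tests in [27].

**Proposition 1.** *Every inexact solution satisfies*

$$\langle v,x-y\rangle\ge(1-\sigma)\mu\|x-y\|^2,\qquad\|v\|\le(1+\sigma)\mu\|x-y\|.\tag{4}$$

*The set $H=\{z\mid\langle v,z-y\rangle\le0\}$ contains $S$, and*

$$\|z-x\|\ge\frac{1-\sigma}{1+\sigma}\|y-x\|\quad\text{for all }z\in H.$$

*Inexact solutions exist if $X$ is reflexive. They also exist if $\sigma>0$ and $T=\partial f$ with $f$ proper, convex and lower semicontinuous.*

*Proof.* Since $\langle j,y-x\rangle=\|y-x\|^2$ and $\|j\|=\|y-x\|$, (3) gives (4). Monotonicity gives $S\subseteq H$. For $z\in H$ we have $\|v\|\|x-z\|\ge\langle v,x-z\rangle\ge\langle v,x-y\rangle$, and (4) yields the distance estimate.

In a reflexive space exact solutions exist by Rockafellar's surjectivity theorem; see [26]. For $T=\partial f$, apply Ekeland's principle [8] and the sum rule to $f+\frac\mu2\|\cdot-x\|^2$. This gives $v_n\in\partial f(y_n)$ and $j_n\in J(y_n-x)$ with $v_n+\mu j_n\to0$. If (3) fails for every $n$, then $y_n\to x$ and $v_n\to0$. In that case $0\in\partial f(x)$, and $(x,0)$ satisfies (3). □

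For the negative results we take a narrow class of problems and a wide class of methods. Let $\mathcal F(A)$ consist of the convex, Fréchet differentiable functions $f:X\to\mathbb R$ that have a $1$-Lipschitz derivative and a minimizer in $A$. For $x\in X$ and $\nu>0$ put

$$P_f(x,\nu)=\{y\mid\langle f'(y),x-y\rangle\ge\nu\|x-y\|^2\}.\tag{5}$$

**Definition 2.** A *query* is a pair $(x,\nu)\in X\times(0,\infty)$. Its *answer* consists of

- the set $P_f(x,\nu)$ and the germ of $f$ at each of its points;
- the restriction of $\max\{f,\inf f+\nu\}$ to the ball of radius $1/\nu$ about $x$.

At each step $k=0,1,\dots$, a *deterministic method* chooses a query $(x^k,\nu_k)$ and an approximate solution $z^k\in X$, as arbitrary functions of the earlier answers.

A *randomized method* is a family of deterministic methods indexed by a random seed. We require only that, for each fixed $f$ and $u\in X^*$, the numbers $u(x^k)$, $u(z^k)$ and the event that $x^k$ minimizes $f$ be measurable in the seed.

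Since $x\in P_f(x,\nu)$, an answer includes the value of $f$ and all existing derivatives at $x$. By (4), taking $\nu=(1-\sigma)\mu$ also reveals every exact or inexact proximal point. The second part of the answer describes $f$ to any chosen accuracy on any chosen ball.

The rules of a method may depend on $X$ and $A$, and need not be continuous or computable. An iteration with several evaluations is spread over several steps. Gradient, proximal, anchored, inertial and hybrid projection schemes all fit this definition.

## 3. The algorithm

We first describe the small sets.

**Lemma 2.**

1. *A set $A$ is small if and only if $A\subseteq R(Y)$ for some reflexive space $Y$ and some bounded linear $R:Y\to X$.*
2. *A closed convex set is small if and only if its intersections with closed balls are weakly compact. If it is not small, it contains a separable closed convex set that is not small.*

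*Proof.* The images under $R$ of closed balls of $Y$ are weakly compact, so $R(Y)$ is small. Conversely, let $A\subseteq\bigcup_nC_n$ with $C_n$ weakly compact. Choose $t_n>0$ so that $t_nC_n$ lies in the ball of radius $1/n$. Then $\{0\}\cup\bigcup_nt_nC_n$ is weakly compact, and Lemma 1(1) applies.

For the second part, the stated condition clearly implies smallness. If it fails, the Eberlein–Šmulian theorem gives a bounded sequence in the set with no weak cluster point. Its closed convex hull $A'$ is separable, bounded and not weakly compact. If $A'$ were small, Baire's theorem would place a relative neighborhood of some $x\in A'$ inside a weakly compact set. This neighborhood contains $x+t(A'-x)$ for small $t>0$. Then $A'$ would be weakly compact, a contradiction. □

Fix a reflexive space $Y$ and a bounded linear $R:Y\to X$, and give $Y$ a locally uniformly convex norm. Nonempty closed convex subsets of $Y$ then have unique nearest points. Moreover, weak convergence in $Y$ together with convergence of norms implies strong convergence.

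**Algorithm 1.** Choose $w^0\in Y$ and $\sigma\in[0,1)$, and put $K_0=Y$. At iteration $k$, set $x^k=Rw^k$ and choose $\mu_k>0$. Find an inexact solution $(y^k,v^k)$ of (2) with tolerance $\sigma$. Define

$$K_{k+1}=\{w\in K_k\mid\langle v^k,Rw-y^k\rangle\le0\},$$

and let $w^{k+1}$ be the point of $K_{k+1}$ nearest to $w^0$.

The proximal subproblems are posed in $X$, and only the projection takes place in $Y$. When $X=Y$ is a Hilbert space and $R$ is the identity, this is the method of [27], except that all earlier halfspaces are retained. The projection step therefore has $k+1$ linear constraints instead of two.

## 4. Convergence analysis

### 4.1. The case of a small set

**Theorem 1.** *Suppose that the inexact solutions required by Algorithm 1 exist and that $\{\mu_k\}$ is bounded.*

*If $S\cap R(Y)\neq\emptyset$, the algorithm is well defined, and $\{x^k\}$ and $\{y^k\}$ converge strongly to the solution $Rw^*$, where $w^*$ is the point of $R^{-1}(S)$ nearest to $w^0$.*

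*If $S\cap R(Y)=\emptyset$, then either some $K_k$ is empty or $\|w^k\|\to\infty$.*

*Proof.* The sets $K_k$ are closed, convex and decreasing, and they contain $R^{-1}(S)$ by Proposition 1. Hence $\|w^k-w^0\|$ is nondecreasing. If $R^{-1}(S)\neq\emptyset$, the sequence $\{w^k\}$ is infinite and bounded. Both assertions follow if we show that every infinite bounded sequence $\{w^k\}$ converges to a point of $R^{-1}(S)$ nearest to $w^0$.

Such a sequence has weak cluster points, and they lie in $K=\bigcap_kK_k$. Let $\bar w$ be the point of $K$ nearest to $w^0$. Since $\|w^k-w^0\|\le\|\bar w-w^0\|$, every weak cluster point equals $\bar w$, and $\|w^k-w^0\|\to\|\bar w-w^0\|$. Hence $w^k\to\bar w$ and $x^k\to R\bar w$ strongly.

By Proposition 1,

$$\|y^k-x^k\|\le\frac{1+\sigma}{1-\sigma}\|x^{k+1}-x^k\|\to0,$$

and then $v^k\to0$ by (4). The graph of $T$ is closed, so $R\bar w\in S$. Finally, $\bar w$ is nearest to $w^0$ in $R^{-1}(S)$ because $R^{-1}(S)\subseteq K$. □

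### 4.2. The case of a set that is not small

We shall encode an arbitrary Borel function of $\omega\in\Omega$ in the minimizers of smooth convex functions $f_\omega$. A method, however, can only compute Borel functions of bounded class.

The encoding uses sequences that escape to $X^{**}\setminus X$. The difficulty is convexity: two escapes might cancel in a convex combination and create an unwanted solution. The positivity in the next definition prevents this.

**Definition 3.** Let $M$ be a nonempty Polish space. A bounded continuous map $\pi:M\to X$ is *escaping* if there are a functional $\Psi\in X^{***}$ and a countable set $\Xi\subseteq X^{**}$ such that

- $\Psi=0$ on $X$ and $\Psi>0$ on $\Xi$;
- $\Xi$ meets the weak* closure of $\pi(V)$ for every nonempty open $V\subseteq M$.

**Lemma 3.** *Every analytic set $A$ that is not small contains the range of an escaping map.*

*Proof.* Let $\pi:\mathbb N^{\mathbb N}\to A$ be continuous and onto. Let $O$ be the union of all open sets with small image. Countably many of them cover $O$, so $\pi(O)$ is small and the closed set $M=\mathbb N^{\mathbb N}\setminus O$ is nonempty.

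If $O'$ is open and $\pi(O'\cap M)$ is small, then $\pi(O')$ is small, so $O'\subseteq O$. Thus no nonempty open subset of $M$ has small image. Open subsets of Polish spaces are Polish, so after shrinking $M$ we may assume that $\pi$ is bounded on $M$.

Let $\{U_i\}$ be a countable base of nonempty open subsets of $M$. The bounded set $\pi(U_i)$ is not relatively weakly compact, so its weak* closure contains some $\xi_i\in X^{**}\setminus X$. Consider the Banach space of functionals on $X^{**}$ that vanish on $X$. Those that also vanish at $\xi_i$ form a proper closed subspace. By Baire's theorem, some $\Psi$ in this space is nonzero at every $\xi_i$.

If every nonempty open set contains some $U_i$ with $\Psi(\xi_i)>0$, take $\Xi=\{\xi_i\mid\Psi(\xi_i)>0\}$. Otherwise there is a nonempty open set $U$ such that $\Psi(\xi_i)<0$ whenever $U_i\subseteq U$. In that case use $U$, $-\Psi$ and $\Xi=\{\xi_i\mid U_i\subseteq U\}$. □

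The next proposition is the core of the argument. It produces systems of linear inequalities in which only the right-hand side varies, and its $j$th entry depends on only $j$ digits of $\omega$.

**Proposition 2.** *Let $\pi:M\to X$ be escaping, let $V_1,\dots,V_N\subseteq M$ be nonempty and open, and let $\varphi\in X^*$. Let $\iota:\Omega\to\{1,\dots,N\}$ be any Borel map.*

*Then there are points $a(\omega)\in\pi(V_{\iota(\omega)})$ and functionals $u_1,u_2,\ldots\in X^*$ with the following property. If*

$$b_j(\omega)=\sup_{\omega'\sim_j\omega}u_j(a(\omega')),\qquad S_\omega=\{x\in X\mid u_j(x)\le b_j(\omega)\text{ for all }j\},\tag{6}$$

*then $a(\omega)\in S_\omega$ and $\varphi$ is constant on $S_\omega$.*

*If countably many functionals separate the points of $X$, we can arrange that $S_\omega=\{a(\omega)\}$.*

*Proof.* *Step 1: the functionals.* Normalize $\|\Psi\|=1$, and let $X_0$ be the closed linear span of $\pi(M)$, which is separable. By Goldstine's theorem, $\Psi$ can be approximated on any finite subset of $X^{**}$ by elements of the unit ball of $X^*$. Apply this to increasing finite sets that exhaust $\Xi$ and a countable dense subset of $X_0$. We obtain $g_1,g_2,\ldots$ in that ball with

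$$g_n(x)\to0\quad(x\in X_0),\qquad\xi(g_n)\to\Psi(\xi)>0\quad(\xi\in\Xi).\tag{7}$$

Let $g_0\in X^*$ be a weak* cluster point of $\{g_n\}$. It vanishes on $X_0$.

Let $Z\subseteq X^*$ be a countable vector space over $\mathbb Q$ containing $\varphi,g_0,g_1,\dots$. Include a countable separating family if one exists. Let $\{u_j\}$ list each element of $Z$ infinitely often. Define

$$\Lambda:X^{**}\to\mathbb R^Z,\qquad\Lambda\xi=(\xi(u))_{u\in Z},$$

where $\mathbb R^Z$ has the metrizable product topology.

*Step 2: the tree.* Fix a complete metric on $M$. We define nonempty open sets $V_s$ for all nonempty finite strings $s$ with first entry in $\{1,\dots,N\}$ and later entries in $\mathbb N$. For strings of length one they are the given sets.

Having $V_s$, choose $\xi_s\in\Xi$ in the weak* closure of $\pi(V_s)$. For each $m\in\mathbb N$, choose a nonempty open set $V_{sm}$ with closure in $V_s$ and diameter at most $2^{-|s|}$, such that

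$$|u_j(\pi(p))-\xi_s(u_j)|<1/m\qquad(p\in V_{sm},\ j\le m).\tag{8}$$

This is possible because the points of $V_s$ satisfying these finitely many inequalities form a nonempty open set.

Let $\mathcal B=\{1,\dots,N\}\times\mathbb N^{\mathbb N}$. For $\beta\in\mathcal B$, the sets $V_s$ indexed by the initial strings of $\beta$ have exactly one common point $p_\beta$. The map $\beta\mapsto a_\beta:=\pi(p_\beta)$ is continuous.

Every sequence $\{\beta^k\}$ in $\mathcal B$ has a subsequence along which

$$\beta^k\text{ converges in }\mathcal B,\qquad\text{or}\qquad\Lambda a_{\beta^k}\to\Lambda\xi_s\text{ for some }s.\tag{9}$$

Indeed, pass to a subsequence along which every entry converges in $\mathbb N\cup\{\infty\}$. If all limits are finite, the first alternative holds. Otherwise let $s$ be the string of limits preceding the first infinite one. For large $k$ the sequence $\beta^k$ begins with $sm_k$, where $m_k\to\infty$, and (8) gives the second alternative.

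*Step 3: the points $a(\omega)$.* By Lemma 1(3), write $\iota^{-1}(i)=q_i(F_i)$, with $F_i\subseteq\mathbb N^{\mathbb N}$ closed and $q_i$ continuous and injective. Put

$$\beta(\omega)=\big(\iota(\omega),\,q_{\iota(\omega)}^{-1}(\omega)\big),\qquad a(\omega)=a_{\beta(\omega)}\in\pi(V_{\iota(\omega)}).$$

The map $\omega\mapsto\beta(\omega)$ has closed graph. For if $\omega^k\to\omega$ and $\beta(\omega^k)\to(i,\tau)$, then $\tau\in F_i$ and $q_i(\tau)=\omega$, so $\beta(\omega)=(i,\tau)$.

*Step 4: the solutions of (6).* Clearly $a(\omega)\in S_\omega$. Fix $\omega$ and $x\in S_\omega$. It remains to prove that $\Lambda x=\Lambda a(\omega)$.

Let $E_j$ be the closure of $\{\Lambda a(\omega')\mid\omega'\sim_j\omega\}$ in $\mathbb R^Z$. These sets are compact and decreasing; put $E=\bigcap_jE_j$. Each $u\in Z$ occurs infinitely often in (6), so compactness gives

$$u(x)\le\inf_j\max_{e\in E_j}e(u)=\max_{e\in E}e(u).$$

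It follows that $\Lambda x$ lies in the closed convex hull of $E$. Otherwise a finite linear combination of coordinates would strictly separate $\Lambda x$ from $E$, and its coefficients could be taken rational. On the closure of $\Lambda(X)$, such a combination equals a single coordinate $u\in Z$, contradicting the last inequality.

Hence $\Lambda x$ is the barycenter of a Borel probability measure $\lambda$ on $E$ [22, Proposition 1.2]:

$$u(x)=\int_Ee(u)\,d\lambda(e)\qquad(u\in Z).\tag{10}$$

Each $e\in E$ is a limit of points $\Lambda a(\omega^k)$ with $\omega^k\to\omega$. By (9) and Step 3, either $e=\Lambda a(\omega)$ or $e=\Lambda\xi_s$ for some $s$. By (7), the limit

$$\Gamma(e)=\lim_{n\to\infty}e(g_n)$$

therefore exists on $E$. It is zero at $\Lambda a(\omega)$ and strictly positive at every other point of $E$.

Since $\pi$ is bounded and $\|g_n\|\le1$, dominated convergence in (10) gives $g_n(x)\to\int_E\Gamma\,d\lambda$. The number $g_0(x)$ is a cluster point of $\{g_n(x)\}$, so it equals this limit. On the other hand, $e(g_0)=0$ throughout $E$, so (10) gives $g_0(x)=0$.

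Thus $\int_E\Gamma\,d\lambda=0$, and $\lambda$ is the point mass at $\Lambda a(\omega)$. By (10), $\Lambda x=\Lambda a(\omega)$. □

We next turn these systems into smooth convex functions that reveal only finitely many digits of $\omega$ per query.

**Proposition 3.** *In the setting of Proposition 2, there are convex functions $f_\omega$ with $1$-Lipschitz derivative, minimum value $0$ and set of minimizers $S_\omega$, with the following property.*

*If $x\notin S_\omega$ and $\nu>0$, there is an $n$ such that, for all $\omega'\sim_n\omega$, we have $x\notin S_{\omega'}$ and the query $(x,\nu)$ has the same answer for $f_{\omega'}$ as for $f_\omega$.*

*Proof.* Let $\rho$ bound $\|\pi(\cdot)\|$, and define

$$r_j^\omega(x)=\frac{u_j(x)-b_j(\omega)}{2^j(1+\|u_j\|)},\qquad f_\omega(x)=\frac12\min_{t\ge0}\Big\{t^2+\sum_j\big(r_j^\omega(x)-t\big)_+^2\Big\}.$$

We have $|r_j^\omega(x)|\le2^{-j}(\|x\|+\rho)$. The map $r^\omega:X\to\ell^2$ is affine, and its linear part has norm at most $1$.

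The value $f_\omega(x)$ is half the squared distance, in the Hilbert space $\mathbb R\oplus\ell^2$, from $(0,r^\omega(x))$ to the closed convex cone

$$\{(t,z)\mid t\ge0,\ z_j\le t\text{ for all }j\}.$$

Hence $f_\omega$ is convex with $1$-Lipschitz derivative, and it vanishes exactly on $S_\omega$.

The minimizing $t$ is the unique nonnegative root of

$$t=\sum_j\big(r_j^\omega(x)-t\big)_+.\tag{11}$$

In particular, $f_\omega(x)\le t^2$.

Let $\eta,L>0$, choose $n$ with $2^{-n}(L+\rho)\le\sqrt\eta$, and let $\omega'\sim_n\omega$. Suppose $\|x\|\le L$ and $f_\omega(x)>\eta$. Then $t>\sqrt\eta$, so the terms with $j>n$ in (11) vanish for both $\omega$ and $\omega'$. The terms with $j\le n$ coincide. Thus the same $t$ is optimal for $\omega'$, and $f_{\omega'}(x)=f_\omega(x)$. By symmetry,

$$\max\{f_\omega,\eta\}=\max\{f_{\omega'},\eta\}\quad\text{on the ball of radius }L\text{ about }0.\tag{12}$$

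In particular, the two functions have the same germ at every interior point of this ball where either exceeds $\eta$.

Now fix $x\notin S_\omega$ and $\nu>0$, and put $\kappa=\|f_\omega'(x)\|>0$. Let $f$ be any member of the family with $\|f'(x)\|=\kappa$, and let $y\in P_f(x,\nu)$. By (5) and monotonicity,

$$\nu\|x-y\|\le\|f'(y)\|\qquad\text{and}\qquad\nu\|x-y\|\le\kappa.$$

Hence $\kappa\le\|f'(y)\|+\|x-y\|\le(1+1/\nu)\|f'(y)\|$. Since $f\ge0$ and $f'$ is $1$-Lipschitz, we also have $f(y)\ge\frac12\|f'(y)\|^2$. Therefore

$$\|y-x\|\le\frac\kappa\nu,\qquad f(y)\ge\eta_0:=\frac12\Big(\frac{\nu\kappa}{1+\nu}\Big)^2.\tag{13}$$

Apply (12) with $\eta<\min\{\nu,\eta_0\}$ and $L>\|x\|+(1+\kappa)/\nu$. By (13) with $y=x$, the functions $f_\omega$ and $f_{\omega'}$ have the same germ at $x$. So $x\notin S_{\omega'}$, and (13) holds for both functions.

They therefore have the same germ at every point of $P_{f_\omega}(x,\nu)\cup P_{f_{\omega'}}(x,\nu)$, and these two sets coincide. The second parts of the answers coincide by (12). □

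It remains to choose $\iota$.

**Lemma 4.** *For every $N\ge2$ and every countable ordinal $\alpha\geq1$, there is a Borel map $\iota:\Omega\to\{1,\dots,N\}$ with the following property. If $D_1,\dots,D_N$ are $\Sigma^0_\alpha$ sets with empty intersection, then $\omega\notin D_{\iota(\omega)}$ for some $\omega$.*

*Proof.* Take $\mathcal U$ from Lemma 1(4), and split each $\omega$ into $N$ interleaved sequences $\omega^{(1)},\dots,\omega^{(N)}$. Let $\iota(\omega)$ be the least $i$ with $(\omega^{(i)},\omega)\notin\mathcal U$, or $1$ if there is none.

Given the sets $D_i$, choose $\omega$ so that $D_i$ is the section of $\mathcal U$ at $\omega^{(i)}$ for every $i$. Then $\omega$ lies outside some $D_i$, and $\iota(\omega)$ is such an index. □

Now run a deterministic method on the functions $f_\omega$. Let $\Omega_k$ be the set of $\omega$ for which none of $x^0,\dots,x^{k-1}$ lies in $S_\omega$, and put $G=\bigcap_k\Omega_k$. Induction on $k$, using Proposition 3, shows that $\Omega_k$ is open and that the first $k$ answers are locally constant on it. Consequently,

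$$x^k\text{ and }z^k\text{ are locally constant on }\Omega_k,\quad\text{and }G\text{ is a }G_\delta\text{ set}.\tag{14}$$

This requires no regularity of the method's rules.

**Proposition 4.** *Let $\pi$, $V_1$, $V_2$ and $\varphi$ be as in Proposition 2. Let $I_1,I_2$ be disjoint Borel subsets of $[-\infty,\infty]$ with $\varphi(\pi(V_i))\subseteq I_i$.*

*For every deterministic method and every Borel map $\Theta:\mathbb R^{\mathbb N}\to[-\infty,\infty]$, there are $i\in\{1,2\}$ and $f\in\mathcal F(\pi(V_i))$ such that $\varphi$ is constant on the minimizers of $f$, no query point minimizes $f$, and*

$$\Theta\big(\varphi(z^0),\varphi(z^1),\dots\big)\notin I_i.$$

*Proof.* Choose $\alpha\ge3$ such that both sets $\Theta^{-1}(I_i)$ are $\Sigma^0_\alpha$. Take $\iota$ from Lemma 4, and $f_\omega$ from Propositions 2 and 3. Define

$$D_i=\bigcup_k\{\omega\in\Omega_k\setminus\Omega_{k+1}\mid\varphi(x^k)\in I_i\}\ \cup\ \{\omega\in G\mid\Theta(\varphi(z^0),\varphi(z^1),\dots)\in I_i\}.$$

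By (14), the first part is an $F_\sigma$ set. The second is the preimage of a $\Sigma^0_\alpha$ set under a continuous map on $G$. So $D_1$ and $D_2$ are disjoint $\Sigma^0_\alpha$ sets, and Lemma 4 gives some $\omega\notin D_{\iota(\omega)}$.

If any query point were in $S_\omega$, the first such point would satisfy $\varphi(x^k)=\varphi(a(\omega))\in I_{\iota(\omega)}$. This would put $\omega$ in $D_{\iota(\omega)}$. Hence $\omega\in G$, and the conclusion holds with $f=f_\omega$ and $i=\iota(\omega)$. □

**Theorem 2.** *Let $A\subseteq X$ be analytic and not small.*

1. *There is a $\varphi\in X^*$ with the following property. For every deterministic method and every Borel map $\Theta:\mathbb R^{\mathbb N}\to[-\infty,\infty]$, there is an $f\in\mathcal F(A)$ such that no query point minimizes $f$ and*
$$\big|\Theta\big(\varphi(z^0),\varphi(z^1),\dots\big)-\varphi(x^*)\big|>1\quad\text{for every minimizer }x^*.$$
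2. *For every randomized method and every $\delta>0$, there is an $f\in\mathcal F(A)$ such that, outside an event of probability at most $\delta$, no query point minimizes $f$ and $\{z^k\}$ does not converge weakly to a minimizer.*

*If countably many functionals separate the points of $X$, then in both parts $f$ can be chosen to have a unique minimizer.*

*Proof.* Take an escaping map $\pi$ into $A$ from Lemma 3. Its range is infinite, since its weak* closure is not contained in $X$. Given $N\ge2$, choose $N$ distinct points of the range, and a functional $\varphi$ whose values $c_1,\dots,c_N$ at these points are at least $4$ apart. Put

$$V_i=\{p\in M\mid|\varphi(\pi(p))-c_i|<1\},\qquad I_i=(c_i-2,c_i+2).$$

The first part is Proposition 4 with $N=2$.

For the second part, take $N\ge\max\{2,1/\delta\}$ and $\alpha=4$ in Lemma 4, and form the functions $f_\omega$. For each seed, let $D_i$ consist of the $\omega$ for which either

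- the first query point lying in $S_\omega$ has its $\varphi$-value in $I_i$, or
- $\omega\in G$ and $\varphi(z^k)\in I_i$ for all large $k$.

These sets are disjoint. Hence the numbers $\gamma_i(\omega)=\mathbb P(\omega\in D_i)$ satisfy $\sum_i\gamma_i(\omega)\le1$. Moreover,

$$\begin{aligned}\gamma_i(\omega)={}&\sum_k\Big[\mathbb P\big(\omega\in\Omega_k,\ \varphi(x^k)\in I_i\big)-\mathbb P\big(\omega\in\Omega_{k+1},\ \varphi(x^k)\in I_i\big)\Big]\\&+\lim_{n\to\infty}\lim_{m\to\infty}\mathbb P\big(\omega\in\Omega_m,\ \varphi(z^k)\in I_i\text{ for }n\le k\le m\big).\end{aligned}$$

By (14), each condition on the right defines an open set of $\omega$ for each seed. By Fatou's lemma, each probability is lower semicontinuous in $\omega$, hence of Baire class one. So $\gamma_i$ is of Baire class at most three, and $\{\gamma_i>1/N\}$ is a $\Sigma^0_4$ set.

These $N$ sets have empty intersection. Lemma 4 gives an $\omega$ with $\gamma_{\iota(\omega)}(\omega)\le1/N\le\delta$. The function $\varphi$ is constant on $S_\omega$, with value in the open interval $I_{\iota(\omega)}$. So if the method queries a minimizer of $f_\omega$, or converges weakly to one, then $\omega\in D_{\iota(\omega)}$. This proves the second part.

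Uniqueness follows from the last assertion of Proposition 2. □

Taking $\Theta=\limsup$ in the first part excludes weak convergence. Other choices exclude weak convergence of Cesàro means, and any fixed finite number of nested weak limits.

### 4.3. The dichotomy

**Theorem 3.** *Let $X$ be a real Banach space, and let $A\subseteq X$ be a nonempty set that is analytic, or closed and convex. The following statements are equivalent.*

1. *$A$ is covered by countably many weakly compact sets.*
2. *$A\subseteq R(Y)$ for some reflexive space $Y$ and some bounded linear $R:Y\to X$.*
3. *Some deterministic method converges strongly to a minimizer for every $f\in\mathcal F(A)$.*
4. *Some deterministic method converges weakly to a minimizer for every $f\in\mathcal F(A)$.*
5. *For some $\delta>0$, some randomized method converges weakly to a minimizer with probability at least $\delta$ for every $f\in\mathcal F(A)$.*

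*When they hold, Algorithm 1 with bounded $\{\mu_k\}$ converges strongly for every maximal monotone operator with a zero in $A$, provided its inexact subproblems are solvable.*

*Proof.* Statements 1 and 2 are equivalent by Lemma 2. If they hold, run Algorithm 1 with $T=f'$, $\sigma=1/2$ and $\mu_k=1$. By Proposition 1, the answer to the query $(x^k,1/2)$ supplies an inexact solution. This is therefore a deterministic method, and Theorem 1 gives statement 3 and the final assertion.

The implications $3\Rightarrow4\Rightarrow5$ are immediate. If statement 1 fails, then $A$ contains an analytic set $A'$ that is not small, by Lemma 2(2) in the convex case. Since $\mathcal F(A')\subseteq\mathcal F(A)$, Theorem 2(2) contradicts statement 5. □

By Lemma 2(2), the case $A=X$ gives a characterization of reflexivity.

**Corollary 1.** *A real Banach space is reflexive if and only if some deterministic method converges strongly, or equivalently weakly, to a minimizer of every convex function that has a $1$-Lipschitz derivative and attains its minimum.*

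Outside the reflexive case, a known bound on the solution cannot even be improved.

**Corollary 2.** *Let $X$ be nonreflexive, with closed unit ball $B$. For every deterministic method and every $\epsilon\in(0,1)$, there is an $f\in\mathcal F(B)$ such that*

$$\limsup_{k\to\infty}\operatorname{dist}(z^k,\operatorname{argmin}f)\ge1-\epsilon.$$

*The constant method $z^k=0$ keeps this distance at most $1$ for every $f\in\mathcal F(B)$.*

*Proof.* Lemmas 2 and 3 give an escaping map $\pi_0:M\to B$, with data $\Psi$ and $\Xi$. Choose $\bar x\in X$ and $\varphi\in X^*$ of norm one with $\varphi(\bar x)=1$. Put $\theta=\epsilon/2$, and define on $\{-1,1\}\times M$

$$\pi(\pm1,p)=\pm(1-\theta)\bar x+\theta\pi_0(p)\in B.$$

This map is escaping, with the same $\Psi$ and the points $\pm(1-\theta)\bar x+\theta\xi$ for $\xi\in\Xi$. We have $\varphi\circ\pi\ge1-\epsilon$ on $V_1=\{1\}\times M$, and $\varphi\circ\pi\le-(1-\epsilon)$ on $V_2=\{-1\}\times M$.

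Apply Proposition 4 with $I_1=(0,\infty]$, $I_2=[-\infty,0)$ and $\Theta=\limsup$. For the resulting $f$, let $c$ be the constant value of $\varphi$ on its minimizers. Then $\limsup_k|\varphi(z^k)-c|\ge1-\epsilon$, and the claim follows because $\|\varphi\|=1$. □

In two standard spaces the criterion is explicit.

**Corollary 3.** *A nonempty Borel set $A\subseteq\ell^1$ satisfies the conditions of Theorem 3 if and only if there are nonnegative weights $c_n\to\infty$ with $\sum_nc_n|x_n|<\infty$ for all $x\in A$.*

*A nonempty Borel set $A\subseteq L^1[0,1]$ satisfies them if and only if there is a nondecreasing $h\ge0$ with $h(t)/t\to\infty$ as $t\to\infty$ and $\int h(|x|)<\infty$ for all $x\in A$.*

*Proof.* The sublevel sets of $\|x\|_1+\sum_nc_n|x_n|$ are compact, and those of $\int h(|x|)$ are uniformly integrable. So both conditions imply smallness.

Conversely, cover $A$ by increasing weakly compact sets $C_j$. In $\ell^1$ they are norm compact. Choose $n_j\uparrow\infty$ with $\sum_{n>n_j}|x_n|\le2^{-j}$ on $C_j$, and let $c_n$ be the number of $j$ with $n_j<n$.

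In $L^1$ the sets $C_j$ are uniformly integrable by the Dunford–Pettis theorem. Choose positive $t_j\uparrow\infty$ with $\int(|x|-t_j)_+\le2^{-j}$ on $C_j$, and put $h(t)=\sum_j(t-t_j)_+$. □

Every individual element of $\ell^1$ or $L^1$ satisfies such a condition. Corollary 3 says that the weights, or the function $h$, must be fixed before the problem is seen.

## 5. Concluding remarks

For analytic and for closed convex sets of possible solutions, projecting onto separating halfspaces, as in [27], forces strong convergence in every case where any black-box method can guarantee weak convergence on smooth convex problems. The dividing line is the same for these problems as for maximal monotone inclusions with solvable subproblems.

The negative results concern the iterates, and do not prevent objective values or residuals from converging. They are worst-case statements over $\mathcal F(A)$, so narrower classes, such as weak* lower semicontinuous functions on a dual space, may behave better. We have not treated sets $A$ that are neither analytic nor closed and convex. Finally, Algorithm 1 retains all its halfspaces, and we claim no rate of convergence for it.
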